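# A Short Small-Gain Proof of Inner-Loop Practical Stability for PI-Like Control of a Four-Wheel Independently Driven and Steered Robot

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper gives a short, self-contained proof of the practical stability theorem of Ćaran, Milić, Švaco and Jerbić for a four-wheel robot under PI velocity control with feedforward. The theorem concerns motions that stay in a prescribed operating set, with bounded references and bounded configuration mismatch. It states that the velocity and integral errors are uniformly ultimately bounded when the proportional gains exceed an explicit threshold. Here all couplings and uncertainties are collected into one input, which leaves three scalar PI loops. A polarization identity bounds the gain of each loop, and one Cauchy–Schwarz inequality closes the feedback. The original statement is recovered with its Lyapunov function and its explicit estimates, and the gain threshold and the constants are improved.

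***Note to Practitioners*—** The controller is unchanged, and gains that satisfy the original condition remain admissible. The Coriolis contribution to the required proportional gain is reduced, by a factor of about 4.7 for the published robot data. As before, the guarantee covers the inner loop on the operating set and presupposes a bounded configuration error.

## I. Introduction

### A. Motivation

Ćaran *et al.* [1] control an independently driven and steered robot by PI velocity feedback with model-based feedforward. Their main result [1, Props. 1 and 2] bounds the velocity and integral errors under the condition

$$\lambda_{\min}\{\mathbf K_P\}>A_v+d_v,$$

where $A_v+d_v$ bounds the growth of the uncompensated forces with the velocity error. Their proof first establishes nine model properties. It then estimates the derivatives of an energy and of a cross term separately, inserts the uncertainty bounds into both, and absorbs five products by five weighted Young inequalities.

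The condition suggests a more direct argument. A scalar PI loop with proportional gain $P$ has $\mathcal L_2$ gain at most $1/P$ from force to velocity error, so the inequality above is a small-gain condition. This paper proves the theorem in that way.

### B. Related Work

Adding a small cross term to the mechanical energy is a classical device; see Koditschek [2] and Wen and Bayard [3]. The variable $e+\delta\eta$ used below is the sliding variable of Slotine and Li [4]. Completing a square to obtain a gain inequality, and then closing a small-gain loop, is standard in dissipativity theory [5]. Such gain inequalities also underlie $H_\infty$ control of robots [6].

Closely related loops have been analysed by other means. Angeli [7] obtains input-to-state stability of PD-controlled robots by combining dissipation with detectability. Chan-Zheng *et al.* [8] prove exponential stability of port-Hamiltonian systems using a momentum transformation, a cross term and a Schur complement. Zhao [9] determines exact PI gain regions for a class of uncertain non-affine systems with constant references. Zhao, Zhu and Guo [10] treat PID regulation of one-degree-of-freedom manipulators after scaling the velocity by the square root of the inertia.

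The closest work is [1], which contains the only earlier proof of this theorem known to the author. The model, the controller and the Lyapunov function below are taken from it. No lemma of [1], or of any other reference, is used in the proofs.

### C. Contributions

The proof is simplified in three places.

- The Lyapunov calculation is carried out for one scalar equation with an arbitrary input. The uncertainty bound is used only once, afterwards.
- A polarization identity removes the product of velocity and integral errors generated by the proportional gain. The mixed-term constant $\chi$ of [1], and the sharing of the dissipation among five products, are no longer needed.
- All inertia and Coriolis bounds are read from one scalar function. Since the steering-rate errors are components of the velocity error, the kinematic-difference estimate [1, Property 9] and the derivatives of the Jacobian are not needed.

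Section II states the model. Section III proves the theorem and recovers its original form. Section IV evaluates the constants, and Section V concludes.

## II. Mathematical Model and Properties

### A. Kinematics

The configuration $\mathbf q=[x\ y\ \theta\ \varphi\ \delta_f\ \delta_r]^{\mathrm T}$ consists of the pose, the wheel spin angle and the two steering angles. The velocity $\mathbf v=[v_w\ \omega_f\ \omega_r]^{\mathrm T}$ consists of the wheel speed and the two steering rates. They are related by

$$
\dot{\mathbf q}=\mathbf J(\mathbf q)\mathbf v,\qquad
\mathbf J=\begin{bmatrix}
\frac12(\cos(\delta_f+\theta)+\cos(\delta_r+\theta))&0&0\\
\frac12(\sin(\delta_f+\theta)+\sin(\delta_r+\theta))&0&0\\
A(\sin\delta_f-\sin\delta_r)&0&0\\
1/r&0&0\\
0&1&0\\
0&0&1
\end{bmatrix},
\tag{1}
$$

where $r$ is the wheel radius and $A$ is a geometric constant. Write $\boldsymbol\psi=[\delta_f\ \delta_r]^{\mathrm T}$ and $\boldsymbol\omega=[\omega_f\ \omega_r]^{\mathrm T}=\dot{\boldsymbol\psi}$. Vector norms are Euclidean and matrix norms are induced.

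### B. Dynamics

The reduced model of [1] is

$$
\tilde{\mathbf M}(\mathbf q)\dot{\mathbf v}+\tilde{\mathbf C}(\mathbf q,\dot{\mathbf q})\mathbf v
=\tilde{\mathbf B}(\mathbf q)\boldsymbol\tau-\tilde{\mathbf f}(\mathbf q,\mathbf v),
\qquad
\tilde{\mathbf f}=\mathbf J^{\mathrm T}\mathbf f(\mathbf q,\mathbf J\mathbf v).
\tag{2}
$$

Here $\boldsymbol\tau$ is the control torque, $\mathbf f$ is an unknown force, and $\tilde{\mathbf B}$ is diagonal with positive entries. The other matrices are $\tilde{\mathbf M}=\operatorname{diag}(\tilde M_{11},2I_\delta,2I_\delta)$ and $\tilde{\mathbf C}=\operatorname{diag}(\tilde C_{11},0,0)$, with

$$
\begin{aligned}
\tilde M_{11}(\boldsymbol\psi)&=\frac{4I_\varphi}{r^2}+\frac m2\big(1+\cos(\delta_f-\delta_r)\big)+IA^2(\sin\delta_f-\sin\delta_r)^2,\\
\tilde C_{11}(\boldsymbol\psi,\boldsymbol\omega)&=IA^2(\sin\delta_f-\sin\delta_r)(\omega_f\cos\delta_f-\omega_r\cos\delta_r)-\frac m4\sin(\delta_f-\delta_r)(\omega_f-\omega_r).
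\end{aligned}
$$

The mass $m$ and the inertias $I,I_\varphi,I_\delta$ are positive. Differentiation shows that

$$
\tilde C_{11}(\boldsymbol\psi,\boldsymbol\omega)=\tfrac12\nabla\tilde M_{11}(\boldsymbol\psi)^{\mathrm T}\boldsymbol\omega .
\tag{3}
$$

Reference signals carry the subscript $d$. As in the analysis of [1], $\dot{\mathbf q}_d$ stands for $\mathbf J(\mathbf q_d)\mathbf v_d$.

**Assumption 1 (uncertainty).** There are compact sets $\mathcal X,\mathcal D\subset\mathbb R^6$ and constant vectors $\mathbf c,\mathbf d$ such that $\mathbf f$ is $C^1$ near $\mathcal X\times\mathcal D$ and $\|\mathbf f(\mathbf q,\dot{\mathbf q})\|\le\|\mathbf c\|+\|\mathbf d\|\|\dot{\mathbf q}\|$ on $\mathcal X\times\mathcal D$.

**Assumption 2 (operating set).** The motions considered satisfy the following for all $t\ge0$.

1. The reference $\mathbf v_d$ is $C^1$, with $\|\mathbf v_d\|\le V_d$ and $\|\dot{\mathbf v}_d\|\le A_d$.
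2. The configuration $\mathbf q$ lies in $\mathcal X$, and the segment from $\mathbf J(\mathbf q)\mathbf v_d$ to $\mathbf J(\mathbf q)\mathbf v$ lies in $\mathcal D$.
3. The actual and desired steering angles lie in an interval $\mathcal D_\delta$. The actual and desired steering rates have modulus at most $\dot\delta_{\max}$.

These are the operating conditions of [1]. The requirement that the joining segments stay in the operating set is implicit in the mean-value arguments there.

**Property 1.** Under Assumption 2, $\dot{\tilde{\mathbf M}}=2\tilde{\mathbf C}$, $a_1\le\tilde M_{ii}\le a_2$ and $|\tilde C_{ii}|\le c_c$, where

$$
a_1=\min\Big\{\frac{4I_\varphi}{r^2},2I_\delta\Big\},\quad
a_2=\max\Big\{\frac{4I_\varphi}{r^2}+m+4IA^2,\,2I_\delta\Big\},\quad
c_c=\Big(\frac m2+4IA^2\Big)\dot\delta_{\max}.
$$

*Proof.* The identity is (3), and the inertia bounds follow from $|\sin|,|\cos|\le1$. Every first or second partial derivative of $\tilde M_{11}$ has modulus at most $m/2+4IA^2$. The bound on the first derivatives and (3) give $|\tilde C_{11}|\le c_c$. ∎

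The remaining model constants are the suprema over the operating set used in [1]. By (3), they can be written as

$$
\begin{gathered}
L_M=\sup\|\nabla\tilde M_{11}\|,\qquad
L_{C_1}=\tfrac12\sup\|\nabla^2\tilde M_{11}\,\boldsymbol\omega\|,\qquad
L_{C_2}=\tfrac12L_M,\\
\sigma_J=\sup\|\mathbf J\|,\qquad
d_v=\sup\Big\|\mathbf J^{\mathrm T}\frac{\partial\mathbf f}{\partial\dot{\mathbf q}}\mathbf J\Big\|.
\end{gathered}
\tag{4}
$$

The derivative bounds above give $L_M\le\sqrt2\,(m/2+4IA^2)$ and $L_{C_1}\le\sqrt2\,c_c$. The identity block in (1) gives $\sigma_J\ge1$.

## III. Stability Analysis Based on a Scalar Gain Inequality

### A. Control Problem Formulation

Let $\mathbf e_v=\mathbf v-\mathbf v_d$. The controller of [1] is

$$
\boldsymbol\tau=\tilde{\mathbf B}^{-1}(\mathbf q)\Big(-\mathbf K_P\mathbf e_v-\mathbf K_I\boldsymbol\eta+\tilde{\mathbf M}(\mathbf q_d)\dot{\mathbf v}_d+\tilde{\mathbf C}(\mathbf q_d,\dot{\mathbf q}_d)\mathbf v_d\Big),
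\qquad \dot{\boldsymbol\eta}=\mathbf e_v,
\tag{5}
$$

with positive-definite diagonal gains. Let $\underline p,\overline p$ be the smallest and largest diagonal entries of $\mathbf K_P$, and let $\underline k,\overline k$ be those of $\mathbf K_I$.

**Problem 1.** Under Assumptions 1 and 2, give a gain condition and an explicit ultimate bound for $\mathbf z=[\mathbf e_v^{\mathrm T}\ \boldsymbol\eta^{\mathrm T}]^{\mathrm T}$ when $\mathbf q-\mathbf q_d$ is bounded. The estimate should reduce to exponential decay in the nominal case.

### B. Stability Analysis

#### 1) Residual dynamics

Substituting (5) into (2) gives

$$
\tilde{\mathbf M}\dot{\mathbf e}_v+\tilde{\mathbf C}\mathbf e_v+\mathbf K_P\mathbf e_v+\mathbf K_I\boldsymbol\eta=\mathbf w,
\tag{6}
$$

where

$$
\mathbf w=\big[\tilde{\mathbf M}(\mathbf q_d)-\tilde{\mathbf M}(\mathbf q)\big]\dot{\mathbf v}_d
+\big[\tilde{\mathbf C}(\mathbf q_d,\dot{\mathbf q}_d)-\tilde{\mathbf C}(\mathbf q,\dot{\mathbf q})\big]\mathbf v_d
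-\tilde{\mathbf f}(\mathbf q,\mathbf v).
$$

**Property 2.** Under Assumptions 1 and 2,

$$
\|\mathbf w\|\le(A_v+d_v)\|\mathbf e_v\|+A_q\|\mathbf q-\mathbf q_d\|+A_c,
\tag{7}
$$

with

$$
A_v=L_{C_2}V_d,\qquad A_q=L_MA_d+L_{C_1}V_d,\qquad A_c=\sigma_J\|\mathbf c\|+\sigma_J^2\|\mathbf d\|V_d .
\tag{8}
$$

*Proof.* Apply the mean-value inequality to each term of $\mathbf w$. The first has norm at most $L_MA_d\|\mathbf q-\mathbf q_d\|$.

In the second, pass from $(\boldsymbol\psi,\boldsymbol\omega)$ to $(\boldsymbol\psi,\boldsymbol\omega_d)$ and then to $(\boldsymbol\psi_d,\boldsymbol\omega_d)$. Since $\boldsymbol\omega-\boldsymbol\omega_d$ consists of two components of $\mathbf e_v$, its norm is at most $V_d\big(L_{C_2}\|\mathbf e_v\|+L_{C_1}\|\mathbf q-\mathbf q_d\|\big)$.

The third has norm at most $\|\tilde{\mathbf f}(\mathbf q,\mathbf v_d)\|+d_v\|\mathbf e_v\|$, and Assumption 1 gives $\|\tilde{\mathbf f}(\mathbf q,\mathbf v_d)\|\le A_c$. ∎

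#### 2) Estimate of the augmented Lyapunov function

All matrices in (6) are diagonal. With $\mathbf w$ regarded as an input, (6) consists of three scalar loops of the following form.

**Property 3 (gain of one PI loop).** Let $P,K,\delta>0$ be constants, and let scalar functions of time satisfy

$$
M\dot e+Ce+Pe+K\eta=w,\qquad \dot\eta=e,\qquad \dot M=2C .
$$

Then $E=Me^2+2\delta Me\eta+K\eta^2$ satisfies

$$
\dot E\le\frac{w^2}{P}-\Big(P-2\delta M-\frac{\delta C^2}{K}\Big)e^2-\delta(K-\delta P)\eta^2 .
\tag{9}
$$

*Proof.* Put $s=e+\delta\eta$. Since $\frac{d}{dt}(Me^2+K\eta^2)=2e(w-Pe)$ and $\frac{d}{dt}(Me)=w-Pe-K\eta+Ce$,

$$
\dot E=2sw-2Pse+2\delta\big(Me^2+Ce\eta-K\eta^2\big).
$$

The polarization identity $2se=s^2+e^2-\delta^2\eta^2$ turns this into

$$
\dot E=\big[2sw-Ps^2\big]+\delta\big[2Ce\eta-K\eta^2\big]-(P-2\delta M)e^2-\delta(K-\delta P)\eta^2 .
\tag{10}
$$

By completing the square, the two brackets are at most $w^2/P$ and $C^2e^2/K$, respectively. ∎

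**Proposition 1 (Lyapunov estimate).** Let Assumptions 1 and 2 hold. Let $d_v,A_v,A_q,A_c$ be the constants in (4) and (8), or any larger numbers. Suppose that

$$
\mu_0=\underline p-A_v-d_v>0,
\qquad
0<\delta<\min\Big\{1,\ \frac{\underline k}{a_2},\ \frac{\underline k}{2\overline p},\ \frac{\mu_0}{2a_2+c_c^2/\underline k}\Big\}.
\tag{11}
$$

Then, along the closed loop (2), (5), the function

$$
W=\tfrac12\mathbf e_v^{\mathrm T}\tilde{\mathbf M}\mathbf e_v+\tfrac12\boldsymbol\eta^{\mathrm T}\mathbf K_I\boldsymbol\eta+\delta\,\mathbf e_v^{\mathrm T}\tilde{\mathbf M}\boldsymbol\eta
$$

satisfies

$$
\underline\alpha\|\mathbf z\|^2\le W\le\overline\alpha\|\mathbf z\|^2,
\tag{12}
$$

$$
\dot W\le-c_1\|\mathbf e_v\|^2-c_2\|\boldsymbol\eta\|^2+c_3\|\mathbf q-\mathbf q_d\|^2+c_4 .
\tag{13}
$$

The constants, of which the first four are positive, are

$$
\begin{gathered}
\underline\alpha=\tfrac12\min\{(1-\delta)a_1,\ \underline k-\delta a_2\},\qquad
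\overline\alpha=\tfrac12\max\{(1+\delta)a_2,\ \overline k+\delta a_2\},\\
c_1=\frac{\mu_0}{2}-\delta\Big(a_2+\frac{c_c^2}{2\underline k}\Big),\qquad
c_2=\frac{\delta\underline k}{4},\qquad
c_3=\frac{A_q^2}{\mu_0},\qquad
c_4=\frac{A_c^2}{\mu_0}.
\end{gathered}
$$

*Proof.* The function $2W$ is the sum of $E$ over the three loops. Using $|2e\eta|\le e^2+\eta^2$ in each loop gives (12). Summing (9), with Property 1 and $\delta\overline p\le\underline k/2$, gives

$$
2\dot W\le\frac{\|\mathbf w\|^2}{\underline p}-\Big(\underline p-2\delta a_2-\frac{\delta c_c^2}{\underline k}\Big)\|\mathbf e_v\|^2-\frac{\delta\underline k}{2}\|\boldsymbol\eta\|^2 .
$$

Apply Cauchy–Schwarz to the three terms of (7) with the weights $A_v+d_v$, $\mu_0/2$ and $\mu_0/2$, whose sum is $\underline p$:

$$
\frac{\|\mathbf w\|^2}{\underline p}\le(A_v+d_v)\|\mathbf e_v\|^2+\frac{2A_q^2}{\mu_0}\|\mathbf q-\mathbf q_d\|^2+\frac{2A_c^2}{\mu_0}.
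$$

The last two inequalities give (13). Positivity of the constants follows from (11). ∎

#### 3) Practical stability and uniform ultimate boundedness

The last step is the usual integration of a linear differential inequality, as in [1].

**Proposition 2 (ultimate bound).** Assume the hypotheses of Proposition 1, and let $\|\mathbf q(t)-\mathbf q_d(t)\|\le\bar q$ for all $t\ge0$. Put $c=\min\{c_1,c_2\}$ and $\bar\rho=c_3\bar q^2+c_4$. Then

$$
\dot W\le-c\|\mathbf z\|^2+\bar\rho\le-\frac{c}{\overline\alpha}W+\bar\rho,
\tag{14}
$$

$$
W(t)\le \mathrm e^{-ct/\overline\alpha}\,W(0)+\frac{\overline\alpha\bar\rho}{c}\big(1-\mathrm e^{-ct/\overline\alpha}\big).
\tag{15}
$$

The state $\mathbf z$ is uniformly ultimately bounded, with

$$
\limsup_{t\to\infty}\|\mathbf z(t)\|\le\sqrt{\frac{\overline\alpha}{\underline\alpha}\,\frac{\bar\rho}{c}} .
\tag{16}
$$

If $\mathbf q\equiv\mathbf q_d$ and $A_c=0$, then $\mathbf z=\mathbf 0$ is exponentially stable on the operating set.

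*Proof.* Inequalities (12) and (13) give (14). Multiplying by $\mathrm e^{ct/\overline\alpha}$ and integrating gives (15). Hence, by (12),

$$
\|\mathbf z(t)\|^2\le\frac{\overline\alpha}{\underline\alpha}\Big(\mathrm e^{-ct/\overline\alpha}\|\mathbf z(0)\|^2+\frac{\bar\rho}{c}\Big).
$$

The constants depend neither on the initial time nor on the initial state, which proves uniform ultimate boundedness and (16). In the nominal case take $\bar q=0$, so that $\bar\rho=0$. ∎

This completes the stability proof. The next statement checks that it contains the theorem in the exact form of [1].

**Corollary 1 (Propositions 1 and 2 of [1]).** Let Assumptions 1 and 2 hold. As in [1], take

$$
A_v=L_{C_2}\sigma_JV_d,\qquad A_q=L_MA_d+L_{C_1}V_d+L_{C_2}\sigma_{\partial J}V_d^2,
$$

where $\sigma_{\partial J}\ge0$ bounds the derivative of $\mathbf J$. Suppose that $\mu_0>0$, put $\chi=c_c+\overline p+d_v+A_v$, and let

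$$
0<\delta<\min\Big\{\frac{\min\{a_1,\underline k\}}{a_2},\ \frac{\mu_0}{2a_2+2\chi^2/\underline k}\Big\}.
\tag{17}
$$

Then (12) and (13) hold with $\overline\alpha$ and $c_2$ unchanged and with

$$
\begin{gathered}
\underline\alpha=\tfrac12\big(\min\{a_1,\underline k\}-\delta a_2\big),\qquad
c_1=\frac{\mu_0}{2}-\delta\Big(a_2+\frac{\chi^2}{\underline k}\Big),\\
c_3=A_q^2\Big(\frac1{\mu_0}+\frac\delta{\underline k}\Big),\qquad
c_4=A_c^2\Big(\frac1{\mu_0}+\frac\delta{\underline k}\Big).
\end{gathered}
$$

If also $\|\mathbf q-\mathbf q_d\|\le\bar q$, all conclusions of Proposition 2 hold with these constants.

*Proof.* These values of $A_v$ and $A_q$ are at least those in (8). Since $c_c\le\chi$ and $\mu_0\le\overline p\le\chi$, condition (17) implies (11); in particular, $\delta<\mu_0\underline k/(2\chi^2)\le\underline k/(2\overline p)$. So Proposition 1 applies.

The listed $\underline\alpha$ and $c_1$ are positive and no larger than those of Proposition 1, while $c_3$ and $c_4$ are no smaller. Thus (12) and (13) remain true. The proof of Proposition 2 uses only these two inequalities and the fact that $c_4=0$ when $A_c=0$. ∎

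**Remark 1 (evaluation of the model constants).** Two details of [1] need care when (4) is evaluated.

- There $\sigma_J$ is computed in a weighted norm, which amounts to using $r\varphi$ as the fourth coordinate. The proofs above are the same in those coordinates. The bounds on $\mathbf f$ must then be expressed in them too, with spin component $f_\varphi/r$.
- There, as here, $L_{C_1}$ is defined as a supremum. The closed-form estimate $\sqrt2\,(m/4+4IA^2)\dot\delta_{\max}$ printed in [1] can be too small, because $\delta_f=\delta_r=\pi/2$ with opposite maximal rates gives $\sqrt2\,(m/2)\dot\delta_{\max}$. The bound $\sqrt2\,c_c$ is always valid. This constant does not enter the gain condition.

**Remark 2 (eliminating $c_c$).** The following variant is not needed for the theorem. It uses the square-root scaling found in [8], [10]. In each loop, replace $\delta$ by $h=\varepsilon/\sqrt M$. Then $\dot E$ gains the term $2\dot hMe\eta=-2hCe\eta$, which cancels the Coriolis product in (10). Hence (9) holds with $h$ for $\delta$ and without the term in $C^2$. For

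$$
0<\varepsilon<\min\Big\{\sqrt{\underline k},\ \frac{\underline k\sqrt{a_1}}{2\overline p},\ \frac{\mu_0}{2\sqrt{a_2}}\Big\},
$$

the proof of Proposition 1 gives (13) for the modified function, with $c_1=\mu_0/2-\varepsilon\sqrt{a_2}$ and $c_2=\varepsilon\underline k/(4\sqrt{a_2})$. Positive quadratic bounds follow from $|2\varepsilon\sqrt M\,e\eta|\le(\varepsilon/\sqrt K)(Me^2+K\eta^2)$. So if $\mu_0>0$, ultimate boundedness holds along every solution on $[0,\infty)$ that satisfies (7) and has bounded $\mathbf q-\mathbf q_d$, whatever its steering rates.

## IV. Numerical Evaluation

The constants reported for the robot of [1] are

$$
\begin{gathered}
a_2=4.2848,\quad c_c=3.8814,\quad L_{C_2}=1.7479,\quad \sigma_J=4.6640,\quad V_d=0.2817,\\
d_v=0.6635,\quad \underline p=3.0056,\quad \overline p=4.5075,\quad \underline k=0.1173 .
\end{gathered}
$$

They are used here as given, in the units and scaling of [1]. No new identification or experiment was performed.

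**Table I. Gain threshold and admissible cross-term coefficient.**

| Analysis | $A_v$ | Threshold for $\underline p$ | $\mu_0$ | Upper limit for $\delta$ |
|---|---|---|---|---|
| [1] | 2.2964 | 2.9599 | 0.0457 | $2.1\times10^{-5}$ |
| Proposition 1, $A_v$ from [1] | 2.2964 | 2.9599 | 0.0457 | $3.3\times10^{-4}$ |
| Proposition 1, $A_v$ from (8) | 0.4924 | 1.1559 | 1.8497 | $1.3\times10^{-2}$ |

The second row shows the effect of the scalar gain inequality, which replaces $2\chi^2$ by $c_c^2$. The third row adds the effect of bounding the steering-rate error directly by $\|\mathbf e_v\|$.

## V. Conclusion

The practical stability theorem of [1] follows from one scalar identity, (10), and one Cauchy–Schwarz inequality applied to the residual bound. Its gain condition is a small-gain condition between three scalar PI loops and the uncompensated forces. The argument recovers all estimates in the original two propositions, with equal or better constants. Like the original, it concerns the inner loop: invariance of the operating set and boundedness of the configuration error are assumed.
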